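\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{algo}{Algorithm}
\newtheorem{as}{Assumption}

\def\E{{\rm E}}
\def\sd{{\rm sd}}
\def\CM{{\rm CM}}
\def\CMh{\widehat{\rm CM}}
\def\muh{\widehat{\mu}}
\def\phih{\widehat{\phi}}
\def\vh{\widehat{\varphi}}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\im{{\rm i}}
\def\cG{{\mathcal G}}
\def\cX{{\mathcal X}}
\def\cB{{\mathcal B}}
\def\cL{{\mathcal L}}
\def\cT{{\mathcal T}}

\title{\bf Prior-free Estimation of Conditional Mean Squared Errors in Area-level Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\large\bf Abstract.}\ \
The conditional mean squared error (CMSE) measures the accuracy of a small area predictor given the area's own data. For the empirical uncertain Bayes estimator, a CMSE estimator with bias $o_p(m^{-1})$ is known, where $m$ is the number of areas. That result needs a correctly specified prior and an interior parameter value. We remove both requirements and obtain bias $O(m^{-\gamma})$ for any prescribed $\gamma$. The new estimator applies to an arbitrary predictor, and its bias bound is uniform over a nonparametric class of priors which depend smoothly on the covariates. For normal and Poisson data and any bounded design, it covers all areas except at most $m^{\ep}$ of them, with $\ep>0$ arbitrary. We also determine when a given area can be covered. If it has size $n_i$ and the other areas have size $n_*$, uniformly consistent and second-order unbiased estimation of the CMSE of a stable predictor is possible if and only if $n_i<3n_*/2$ for normal data, $n_i<3n_*$ for Poisson data, and $n_i\le n_*-2$ for binomial data. The last condition is necessary even within the uncertain binomial-beta model.

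\medskip\noindent{\bf Key words}: Bias reduction, boundary parameter, conditional mean squared error, empirical Bayes, model misspecification, small area estimation, uncertain random effect.

\section{Introduction}
A model-based small area estimate is reported together with a measure of its accuracy, and this measure is usually computed from the same model; see Rao and Molina (2015) and Rao and Rao (2026) for reviews. In the standard area-level models, the direct estimate $y_i$ of the area mean $\mu_i$, $i=1,\ldots,m$, follows one of
\begin{equation}\label{obs}
y_i|\mu_i\sim N(\mu_i,1/n_i),\qquad n_iy_i|\mu_i\sim{\rm Po}(n_i\mu_i),\qquad n_iy_i|\mu_i\sim{\rm Bin}(n_i,\mu_i),
\end{equation}
with known $n_i$. Extending Datta and Mandal (2015), Sugasawa, Kubokawa and Ogasawara (2017), hereafter SKO, gave $\mu_i$ the uncertain prior
\begin{equation}\label{prior}
p\,\pi_{\nu,m_i}+(1-p)\,\delta_{m_i}.
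\end{equation}
Here $m_i$ is a regression mean, $\delta_{m_i}$ is a point mass, and $\pi_{\nu,m_i}$ is the conjugate prior $N(m_i,1/\nu)$, ${\rm Ga}(\nu m_i,\nu)$ or ${\rm Beta}(\nu m_i,\nu(1-m_i))$. Their empirical uncertain Bayes (EUB) estimator $\muh_i$ is the posterior mean evaluated at the maximum likelihood (ML) estimate. Their main result (Theorem 2) is an estimator of the conditional mean squared error (CMSE), $\CM_i=\E[(\muh_i-\mu_i)^2|y_i]$, such that
\begin{equation}\label{SKO}
\E[\CMh_i-\CM_i\,|\,y_i]=o_p(m^{-1}).
\end{equation}

Two restrictions come with (\ref{SKO}). First, the parameter must be an interior point. This excludes the classical model $p=1$ and the model without random effects, $p=0$ or $\nu=\infty$, which are the cases that (\ref{prior}) is meant to connect. Second, the prior and the regression function must be correct. The second restriction is serious because the leading term of the CMSE is a posterior variance, which depends on the whole shape of the prior.

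The other CMSE estimators that we know of also rest on a parametric prior and stop at second order (Booth and Hobert, 1998; Lohr and Rao, 2009; Datta, Kubokawa, Molina and Rao, 2011; Sugasawa and Kubokawa, 2016). The distribution-free results of Lahiri and Rao (1995), Hall and Maiti (2006) and Chen, Lahiri and Rao (2024) concern the unconditional error of empirical best linear predictors. Jiang, Lahiri and Nguyen (2018) allow model selection in the predictor, but work under a parametric model. Bias reduction to arbitrary order is known for a fixed smooth functional (Hall and Martin, 1988; Jiao and Han, 2020; Koltchinskii and Zhilova, 2021). The CMSE is not of this kind. It contains the product of a posterior mean and the expectation of $\muh_i$, a possibly nonsmooth statistic which already uses all the data.

In this paper we estimate the CMSE of an arbitrary predictor with bias $O(m^{-\gamma})$ for any prescribed $\gamma$. The bound is uniform over a nonparametric class of priors, which contains (\ref{prior}) with its boundary cases. For normal and Poisson data this holds for every bounded design, apart from a few areas which are identified from the design (Theorem \ref{thm:any}). For all three models it holds for each area that satisfies an explicit design condition (Theorem \ref{thm:each}). For the EUB estimator under (\ref{prior}), the standard deviation can be kept nearly of order $m^{-1/2}$, again uniformly (Theorem \ref{thm:eub}). Lower bounds show that the restriction on the area sizes is sharp (Theorems \ref{thm:low} and \ref{thm:bin}).

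Several ingredients are borrowed. Writing posterior moments as ratios of linear functionals goes back to Robbins (1956); see Zhang (1997) for Fourier kernels, and Ignatiadis and Wager (2022) for inference and for the lack of nonparametric identification with binomial data. Our Poisson statistics are related to the extrapolation methods of Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016), and their exponent agrees with that of Polyanskiy and Wu (2019) for the species problem. The main new step is Lemma \ref{lem:dec}, which estimates such a ratio times the expectation of an arbitrary statistic of the same sample. It combines rejection sampling with Richardson extrapolation over perturbed data sets, the latter in the spirit of Cook and Stefanski (1994).

Section \ref{sec:model} describes the class of priors and constructs linear statistics for the three models. Section \ref{sec:risk} gives the CMSE estimator and its properties, and Section \ref{sec:low} gives the lower bounds. The longer proofs are collected in the Appendix.

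\section{Area-level Models with Unspecified Priors}\label{sec:model}

\subsection{Model setup and conditional MSE}
Let the pairs $(y_j,\mu_j)$, $j=1,\ldots,m$, be independent and follow one of the models in (\ref{obs}), with density or mass function $f(y_j|\mu_j;n_j)$. The covariate $x_j$ lies in a compact convex set $\cX\subset\mathbb R^q$ with nonempty interior. The intercept is not counted, and $q=0$ is allowed. We suppose that $\mu_j\sim G_{x_j}$, where the family $G=\{G_x:x\in\cX\}$ is an unknown member of a class $\cG$.

Fix an area $i$ and a possible value $y$ of $y_i$ in a bounded set $\mathcal Y$. From now on, expectations $\E$, standard deviations $\sd$ and $L^r$ norms $\|\cdot\|_r$ are conditional on $y_i=y$. A statistic is then a measurable function of $(y_j)_{j\ne i}$, whose law is unaffected by the conditioning. For $k=0,1,2$, put
$$
\varphi_k(\mu)=\mu^kf(y|\mu;n_i),\qquad g_k(x)=\int\varphi_k\,dG_x,\qquad g_k=g_k(x_i).
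$$
Any predictor $\muh_i$ is conditionally independent of $\mu_i$, so that
\begin{equation}\label{CM}
\CM_i=\E[\muh_i^2]-2\frac{g_1}{g_0}\E[\muh_i]+\frac{g_2}{g_0}.
\end{equation}

\begin{as}\label{as1}
The following bounds hold uniformly in $m$, $i$, $y\in\mathcal Y$ and $G\in\cG$.
\begin{itemize}
\item[\rm(i)] $0<\underline n\le n_j\le\overline n<\infty$ for all $j$.
\item[\rm(ii)] $G_x(I)\ge c_0>0$ for all $x\in\cX$, where $I$ is a compact interval in the interior of the range of $\mu$.
\item[\rm(iii)] The functions $g_0(x),g_1(x),g_2(x)$ are infinitely differentiable, and each partial derivative is bounded on $\cX$.
\item[\rm(iv)] $\|\muh_i\|_4$ is bounded.
\end{itemize}
\end{as}

Condition (iii) is empty when there are no covariates. We assume no moments for the prior, no smoothness of the predictor and no nonsingular information matrix. The fluctuation of the predictor will be measured by
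$$
\sigma_i=\|\muh_i-\E\muh_i\|_4 .
$$

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\cX$, $\mathcal Y$, the bounds in the assumptions and the fixed exponents introduced below, but not on $m$, $i$, $y$ or $G$. Inequalities are asserted for all sufficiently large $m$, with the same uniformity.

Let $R$ be the uniform distribution on $[0,1]$ for normal data, and the point mass at $0$ for count data. Let $P_j$ be the marginal law of $y_j$. Since the $\varphi_k$ are bounded, (i) and (ii) give
\begin{equation}\label{basic}
g_0\ge c,\qquad |g_k|\le C,\qquad dR/dP_j\le C .
\end{equation}

\subsection{Some examples of priors}\label{sec:ex}
Let $\psi'(\theta)$ be the inverse canonical link, that is, $\theta$, $e^\theta$ or $e^\theta/(1+e^\theta)$. Conditions (ii) and (iii) are checked in Appendix A1 for the following classes.

\medskip\noindent{\bf [1] Uncertain priors, including the boundary.}\ \
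Take (\ref{prior}) with $m_j=\psi'((1,x_j^t)\beta)$ and $A=1/\nu$, where $A=0$ means $\pi_{\nu,m_j}=\delta_{m_j}$. For any fixed $\overline\beta$ and $\overline A$, let $\phi=(\beta,A,p)$ range over the closed set
$$
\Phi=\{\|\beta\|\le\overline\beta,\ \ 0\le A\le\overline A,\ \ 0\le p\le1\}.
$$
By the EUB estimator we mean $g_1/g_0$ evaluated at a measurable maximizer $\phih$ of the marginal likelihood over $\Phi$. It is bounded by (\ref{basic}), so it satisfies (iv) whatever the true prior is.

\medskip\noindent{\bf [2] Mixed models with arbitrary random effects.}\ \
Take $\mu_j=\psi'(\eta(x_j)+v_j)$, where each derivative of $\eta$, including $\eta$ itself, is uniformly bounded. The common law of the $v_j$ is subject only to $P(|v_j|\le C)\ge c_0$. It may be discrete, skewed or heavy-tailed.

\subsection{Linear statistics for the three models}
We next construct a function $\xi_{jk}$ such that $\xi_{jk}(y_j)$ is almost unbiased for $\varphi_k(\mu_j)$. Let $B\ge1$ be a truncation level. For count data write $z=n_iy$ and $z_j=n_jy_j$.

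\medskip\noindent{\bf [1] Normal model.}\ \
The Fourier transform of $\varphi_k$ is $\vh_k(\omega)=(\im\partial_\omega)^ke^{-\im\omega y-\omega^2/(2n_i)}$, so that $|\vh_k(\omega)|\le C(1+\omega^2)e^{-\omega^2/(2n_i)}$. Define the real function
$$
\xi_{jk}(y_j)=\frac1{2\pi}\int_{\omega^2\le2n_iB}\vh_k(\omega)\,e^{\im\omega y_j+\omega^2/(2n_j)}\,d\omega .
$$
Its mean given $\mu_j$ is the truncated inversion integral for $\varphi_k(\mu_j)$. The error is therefore at most $CB^Ce^{-B}$. Also $|\xi_{jk}|\le CB^C\exp\{B(n_i/n_j-1)_+\}$.

\medskip\noindent{\bf [2] Poisson model.}\ \
Let $J(u)=\sum_{l\ge0}(-u)^l/(l!)^2$, which is the Bessel function $J_0(2\sqrt u)$, and let $\cL_d(u)=\sum_l\binom dl(-u)^l/l!$ be the Laguerre polynomial. For $u,\omega\ge0$ and $s>0$, we use the classical facts
\begin{equation}\label{Lag}
|J(u)|\le1,\quad |\cL_d(u)|\le e^{u/2},\quad \int_0^\infty\mu^de^{-s\mu}J(\omega\mu)\,d\mu=\frac{d!}{s^{d+1}}e^{-\omega/s}\cL_d(\omega/s);
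\end{equation}
for the last two see Szeg\H{o} (1975, (7.21.3) and (5.4.1)). The case $d=0$ gives $e^{-s\mu}=\int_0^\infty s^{-1}e^{-\omega/s}J(\omega\mu)d\omega$. Differentiating in $s$, we get $\varphi_k(\mu)=\int_0^\infty\vh_k(\omega)J(\omega\mu)d\omega$, where now
$$
\vh_k(\omega)=\frac{n_i^z}{z!}(-\partial_s)^{z+k}\big(s^{-1}e^{-\omega/s}\big)\Big|_{s=n_i},\qquad |\vh_k(\omega)|\le C(1+\omega)^{z+2}e^{-\omega/n_i}.
$$
The identity $\E[\binom{z_j}l|\mu_j]=(n_j\mu_j)^l/l!$ shows that $\E[\cL_{z_j}(\omega/n_j)|\mu_j]=J(\omega\mu_j)$. Hence we define
$$
\xi_{jk}(y_j)=\int_0^{n_iB}\vh_k(\omega)\,\cL_{z_j}(\omega/n_j)\,d\omega .
$$
By (\ref{Lag}), the error of its conditional mean is at most $CB^Ce^{-B}$, and $|\xi_{jk}|\le CB^C\exp\{B(n_i/(2n_j)-1)_+\}$.

\medskip\noindent{\bf [3] Binomial model.}\ \
Here $\varphi_k$ is a polynomial of degree $n_i+k$. If $n_j\ge n_i+2$, replace each power $\mu^l$ in $\varphi_k$ by $\binom{z_j}l/\binom{n_j}l$. The resulting $\xi_{jk}$ is bounded and exactly unbiased.

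\medskip
To summarize the three cases, define
$$
\la(n_i,n_j)=\begin{cases}(n_i/n_j-1)_+&\text{(normal)},\\ (n_i/(2n_j)-1)_+&\text{(Poisson)},\\ 0\ \text{ if }n_j\ge n_i+2,\quad\infty\ \text{ otherwise}&\text{(binomial)}.\end{cases}
$$

\begin{lem}\label{lem:lin}
If $\la(n_i,n_j)\le\la<\infty$, then for $k=0,1,2$,
$$
\sup|\xi_{jk}|\le CB^Ce^{\la B},\qquad \sup_\mu\big|\E[\xi_{jk}(y_j)|\mu_j=\mu]-\varphi_k(\mu)\big|\le CB^Ce^{-B}.
$$
\end{lem}

\section{Risk Evaluation without a Model for the Prior}\label{sec:risk}

\subsection{Construction of the CMSE estimator}
Fix the desired order $\gamma\ge1$, a number $\gamma'>\gamma$, and a radius $h$ which is a negative power of $m$. Choose a fixed integer $D$ with $h^{D+1}\le m^{-\gamma'}$, and put $N=\binom{q+D}q$ and $B=\gamma'\log m$.

A \emph{block} for area $i$ is a set $\cB$ of at most $N$ other areas, with nonrandom weights $w_j$, such that
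\begin{equation}\label{block}
\|x_j-x_i\|\le Ch,\qquad |w_j|\le C,\qquad \sum_{j\in\cB}w_jQ(x_j)=Q(x_i)
\end{equation}
for every polynomial $Q$ of degree at most $D$. Suppose that $\cB_1,\ldots,\cB_M$ are disjoint blocks whose members satisfy $\la(n_i,n_j)\le\la<\infty$. Such blocks are constructed in Appendix A3. Define
$$
X_{bk}=\sum_{j\in\cB_b}w_j\xi_{jk}(y_j),\qquad H=1+\max_{b,k}\sum_{j\in\cB_b}|w_j|\sup|\xi_{jk}| .
$$
Lemma \ref{lem:lin} and a Taylor expansion of $g_k(x)$ at $x_i$ give
\begin{equation}\label{X}
|X_{bk}|\le H\le(\log m)^Cm^{\la\gamma'},\qquad |\E X_{bk}-g_k|\le\delta\equiv(\log m)^Cm^{-\gamma'}.
\end{equation}

In view of (\ref{CM}), it remains to estimate $(g_k/g_0)\E F$ for a given statistic $F$. The idea is as follows. The product $W=\prod_b\{1+(vX_{bk}-sX_{b0})/M\}$ has mean close to $e^{vg_k-sg_0}$. Differentiating this at $v=0$ and integrating over $s>0$ gives $g_k/g_0$. Multiplying $F$ by $W$, however, tilts the law of the data inside $F$. We undo the tilt by rejecting a few blocks, and remove the effect of the rejections by extrapolation.

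For a fixed $a>0$, put
$$
S=(\log m)^2,\qquad \tau=\frac{(S+1)H}M,\qquad K=\Big\lceil\frac{\gamma+1}a\Big\rceil,\qquad L=\lceil\gamma\log m\rceil .
$$

\begin{algo}
Let a statistic $F$ and $k\in\{1,2\}$ be given.
\begin{itemize}
\item[\rm1.] For $0\le s\le S$ and $|v|\le1$, set $U_b=(vX_{bk}-sX_{b0})/M$ and $W=\prod_{b=1}^M(1+U_b)$.
\item[\rm2.] For $\tau\le t\le K\tau$, generate a data set $Y^*$ as follows. Independently over $b$, keep the data of block $b$ with probability $(1-t)/(1+U_b)$, and otherwise replace them by independent draws from $R$. Keep all data outside the blocks. Set $Z_F(s,v,t)=W\,\E^*F(Y^*)$, where $\E^*$ averages over this randomization only.
\item[\rm3.] With $c_l=(-1)^{l-1}\binom Kl$ and $d_r=(-1)^{r+1}L\,(L!)^2/\{r\,(L-r)!\,(L+r)!\}$, return
$$
\cT_k(F)=\sum_{l=1}^K\ \sum_{0<|r|\le L}c_ld_r\int_0^SZ_F(s,r/L,l\tau)\,ds .
$$
\end{itemize}
\end{algo}

Since $|U_b|\le\tau$, Step 2 is well defined when $K\tau\le1/2$. This holds for large $m$ in all the results below; otherwise set $\cT_k(F)=0$. The next lemma is proved in Appendix A2.

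\begin{lem}\label{lem:dec}
Suppose that $(\ref{basic})$ and $(\ref{X})$ hold and that $\tau\sqrt M\le m^{-a}$. Then every statistic $F$ with $\|F\|_4<\infty$ satisfies
$$
\Big|\E\cT_k(F)-\frac{g_k}{g_0}\E F\Big|\le C\|F\|_2\,m^{-\gamma},\qquad
\sd(\cT_k(F))\le CS\big\{|\E F|\,\tau\sqrt M+\|F-\E F\|_4\big\}.
$$
\end{lem}

We now define the CMSE estimator as
\begin{equation}\label{est}
\CMh_i=\muh_i^2-2\cT_1(\muh_i)+\cT_2(1).
\end{equation}
Note that $\sd(\muh_i^2)\le\|\muh_i^2-(\E\muh_i)^2\|_2\le2\|\muh_i\|_4\,\sigma_i$. Thus, under Assumption \ref{as1}, the single condition $\tau\sqrt M\le m^{-a}$ implies
\begin{equation}\label{master}
|\E\CMh_i-\CM_i|\le Cm^{-\gamma},\qquad \sd(\CMh_i)\le CS(\tau\sqrt M+\sigma_i).
\end{equation}

\subsection{Unbiasedness to arbitrary order}
Our first theorem needs no design condition beyond boundedness. In it and in the next theorem, the blocks and tuning constants are those specified in Appendix A3, where both are proved.

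\begin{thm}\label{thm:any}
Consider normal or Poisson data under Assumption \ref{as1}, and let $\gamma\ge1$ and $0<\ep<1/2$. There are integers $M_1,\ldots,M_m\ge0$, computed from the design, such that
$$
\#\{i:M_i<M\}\le Cm^{\ep}M\quad\text{for all }M\ge1,
$$
and such that, for every area with $M_i\ge m^\ep$, uniformly in $G\in\cG$ and $y\in\mathcal Y$,
$$
|\E\CMh_i-\CM_i|\le Cm^{-\gamma},\qquad \sd(\CMh_i)\le(\log m)^CM_i^{-1/2}+C(\log m)^2\sigma_i .
$$
\end{thm}

The bias bound thus holds for all but $O(m^{2\ep})$ of the $m$ areas. Moreover $M_i\ge m^{1-2\ep}$ for all but a fraction $O(m^{-\ep})$ of them. To treat a specified area, and to include binomial data, we use the following condition.

\begin{as}\label{as2}
There are $n_*,a_0,c_1>0$ such that every ball of radius $\rho\in[m^{-a_0},1]$ contained in $\cX$ contains $x_j$ for at least $c_1m\rho^q$ areas $j\ne i$ with $n_j\ge n_*$. For $q=0$, this means that at least $c_1m$ other areas have $n_j\ge n_*$.
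\end{as}

\begin{thm}\label{thm:each}
Consider any model in $(\ref{obs})$ under Assumptions \ref{as1} and \ref{as2}, and put $\la=\la(n_i,n_*)$. Let $\gamma\ge1$ and $\ep>0$ satisfy $\la\gamma\le1/2-\ep$. Then, uniformly in $G\in\cG$ and $y\in\mathcal Y$,
$$
|\E\CMh_i-\CM_i|\le Cm^{-\gamma},\qquad \sd(\CMh_i)\le Cm^{\la\gamma-1/2+\ep}+C(\log m)^2\sigma_i .
$$
\end{thm}

Every order $\gamma$ is available when $\la=0$, that is, when $n_i\le n_*$, $n_i\le2n_*$ or $n_i\le n_*-2$ in the three models. For a fixed area and prior, $y_i$ is bounded in probability, so the right side of (\ref{SKO}) becomes $O_p(m^{-\gamma})$.

As an illustration, let the $(x_j,n_j)$ be independent and identically distributed, with $n_j$ independent of $x_j$ and the density of $x_j$ bounded below on $\cX$. Chernoff's bound on a grid of cubes and the Borel--Cantelli lemma show that Assumption \ref{as2} holds almost surely for large $m$ and all $i$. Here $a_0<1/q$, and $n_*$ is any positive number below the essential supremum of $n_j$. For normal and Poisson data $\la$ is then as small as we wish, so every area is covered at every order.

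The term $\sigma_i$ in the two theorems is the predictor's own variability. For the EUB estimator under its model, it is negligible even where the parameter is on the boundary or is not identified. The proof is in Appendix A4.

\begin{thm}\label{thm:eub}
Let $\cG$ be the class of uncertain priors with $\phi\in\Phi$, and let $\muh_i$ be the EUB estimator. Then Theorems \ref{thm:any} and \ref{thm:each} hold with the term $C(\log m)^2\sigma_i$ deleted.
\end{thm}

\section{Sharpness of the Conditions on Area Sizes}\label{sec:low}
In this section there are no covariates, $n_j=n_*$ for all $j\ne i$, and $n_i$, $n_*$ and $y$ are fixed. Fix $m_0$ in the interior of the range of $\mu$. For binomial data, suppose that $(n_i+1)m_0$ is not an integer. Let $\cG_0$ consist of all priors $p\pi+(1-p)\delta_{m_0}$ with $0\le p\le1/2$ and arbitrary $\pi$. This class satisfies (ii) and (iii) of Assumption \ref{as1}. The predictor is arbitrary subject to (iv) on $\cG_0$, and $T$ denotes any estimator of $\CM_i$. The two theorems below are proved in Appendices A5 and A6.

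\begin{thm}\label{thm:low}
Consider normal data with $n_i\ge n_*$ or Poisson data with $n_i\ge2n_*$, and put $\la=\la(n_i,n_*)$. If $\sup_{\cG_0}|\E T-\CM_i|=O(m^{-\gamma})$ for some $\gamma\ge1$, then
$$
\sup_{\cG_0}\{\sd(T)+\sigma_i\}\ge c\,m^{\la\gamma-1/2}(\log m)^{1/2}.
$$
\end{thm}

Hence the exponent $\la\gamma-1/2$ in Theorem \ref{thm:each} cannot be lowered in these cases. For binomial data the obstruction already appears in the parametric model of SKO, at interior parameter values.

\begin{thm}\label{thm:bin}
Consider binomial data with $n_i\ge n_*-1$, and let $0<\nu'<\nu''<\infty$. Suppose that $\|T\|_2\le m^\kappa$ under the prior $\delta_{m_0}$, for some fixed $\kappa>0$. Then, for the priors $p\,\pi_{\nu,m_0}+(1-p)\delta_{m_0}$ and every $\ep>0$,
$$
\sup_{0<p\le1/2,\ \nu'\le\nu\le\nu''}|\E T-\CM_i|\ge c\,m^{-1/2-\ep}.
$$
\end{thm}

In particular, with equal binomial sample sizes, no estimator of polynomially bounded size can satisfy (\ref{SKO}) uniformly in $(p,\nu)$. Combining the upper and lower bounds gives an exact threshold.

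\begin{cor}
Consider the condition
\begin{equation}\label{thr}
n_i<\tfrac32n_*\ \ (\text{normal}),\qquad n_i<3n_*\ \ (\text{Poisson}),\qquad n_i\le n_*-2\ \ (\text{binomial}).
\end{equation}
If it holds, there is an estimator with bias $o(m^{-1})$ and standard deviation at most $o(1)+C(\log m)^2\sigma_i$, uniformly on $\cG_0$. If it fails, no estimator has both bias $O(m^{-1})$ and bounded variance uniformly on $\cG_0$. Hence, for a predictor which is stable in the sense that $\sup_{\cG_0}\sigma_i=o((\log m)^{-2})$, condition $(\ref{thr})$ is necessary and sufficient for the existence of an estimator which is second-order unbiased and consistent in mean square, uniformly on $\cG_0$.
\end{cor}

\begin{proof}
Condition (\ref{thr}) says that $\la(n_i,n_*)<1/2$. If it holds, apply Theorem \ref{thm:each} with $\gamma>1$ and $\la\gamma+2\ep\le1/2$. If it fails, apply Theorem \ref{thm:low} with $\gamma=1$, or Theorem \ref{thm:bin}, noting that $\sigma_i$ and $\CM_i$ are bounded.
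\end{proof}

\section{Concluding Remarks}
The CMSE of a small area predictor can be estimated with bias of any polynomial order, without specifying the prior or the regression function and without excluding boundary parameters. What is needed is a supply of comparable areas, and (\ref{thr}) says exactly how informative they must be. The areas covered are known from the design. For the remaining ones, the estimator of SKO is still available under its parametric assumptions.

We have treated the three models worked out by SKO, and not the other natural exponential families with quadratic variance function. Like theirs, the estimator (\ref{est}) can be negative. The results are asymptotic, the constants grow with $\gamma$ and $q$, and we have not studied finite-sample performance.

\vspace{0.5cm}
\begin{center}{\large\bf Appendix}\end{center}

\noindent{\bf A1. Checking Assumption \ref{as1}.}\ \
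In class [1] of Section \ref{sec:ex}, write $\bar\mu=\psi'((1,x^t)\beta)$. The triple $(\bar\mu,A,p)$ ranges over a compact set on which the prior is weakly continuous as a law on the open range of $\mu$. The priors are therefore tight there, which gives (ii).

For (iii), the point mass and the normal prior are special cases of class [2]. For the gamma and beta priors we have, respectively,
\begin{equation}\label{mom}
\int\mu^de^{-n\mu}d\pi_{\nu,\bar\mu}=e^{-\bar\mu\log(1+nA)/A}\prod_{l=0}^{d-1}\frac{\bar\mu+lA}{1+nA},\qquad
\int\mu^d\,d\pi_{\nu,\bar\mu}=\prod_{l=0}^{d-1}\frac{\bar\mu+lA}{1+lA}.
\end{equation}
Both expressions are smooth in $(\bar\mu,A,n)$, including at $A=0$, and only finitely many $d$ occur for $y\in\mathcal Y$. This proves (iii).

In class [2], (ii) is immediate. The function $\varphi_k(\psi'(\theta))$ is a polynomial times a normal density, a polynomial in $e^\theta$ times $\exp(-n_ie^\theta)$, or a polynomial in $e^\theta/(1+e^\theta)$. In each case all its derivatives are bounded on $\mathbb R$. Differentiating $\E\varphi_k(\psi'(\eta(x)+v_j))$ under the expectation gives (iii).

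\vspace{0.4cm}\noindent{\bf A2. Proof of Lemma \ref{lem:dec}.}\ \
Let $P_{(b)}$ be the law of the data in block $b$, let $R_{(b)}$ be the corresponding product of copies of $R$, and put $\rho_b=dR_{(b)}/dP_{(b)}-1$. The $\rho_b$ are independent and have mean zero. They are bounded by (\ref{basic}), because a block has at most $N$ members. We also note that $|d_r|\le L/|r|$, so $\sum_r|d_r|\le CS$.

\smallskip\noindent{\it Step 1: the exact mean.}
Multiplying the probabilities of keeping and of replacing block $b$ by $1+U_b$ gives $1-t$ and $t+U_b$. Hence, under the weight $W$, the blocks of $Y^*$ have the product measure with factors $(1-t)P_{(b)}+(t+\E U_b)R_{(b)}$. It follows that
$$
\E Z_F(s,v,t)=\Gamma(\E U_1,\ldots,\E U_M;t),
$$
where
$$
\Gamma(u_1,\ldots,u_M;t)=\E\Big[F\prod_{b=1}^M\{1+u_b+(t+u_b)\rho_b\}\Big].
$$
This is a polynomial. For complex arguments, the $b$th factor has squared $L^2$ norm $|1+u_b|^2+|t+u_b|^2\E\rho_b^2$. The Cauchy--Schwarz inequality therefore gives
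\begin{equation}\label{Gam}
|\Gamma(u_1,\ldots,u_M;t)|\le C\|F\|_2\exp\Big(\sum_b{\rm Re}\,u_b\Big)\qquad\text{if }\ \max_b|u_b|,\ |t|\le M^{-1/2}.
\end{equation}
Write $\Gamma(u;t)$ when all the $u_b$ equal $u$. In Steps 2--4, $u=(vg_k-sg_0)/M$. For $0\le s\le S$ and complex $|v|\le4$, we have $|u|\le C\tau=o(M^{-1/2})$.

\smallskip\noindent{\it Step 2: replacing $\E U_b$ by $u$.}
For real $|v|\le1$, (\ref{X}) gives $\E U_b=u+e_b$ with $|e_b|\le(s+1)\delta/M$. Also $(S+1)\delta\le m^{-\gamma}$. By (\ref{Gam}), the polynomial $\zeta\mapsto\Gamma(u+\zeta e_1,\ldots,u+\zeta e_M;t)$ is bounded by $C\|F\|_2e^{-sg_0}$ on the disc $|\zeta|\le\{(s+1)\delta\}^{-1}$. The Schwarz lemma, applied to its increment from $\zeta=0$, yields
$$
|\E Z_F(s,v,t)-\Gamma(u;t)|\le C\|F\|_2\,\delta\,(s+1)e^{-sg_0}.
$$

\smallskip\noindent{\it Step 3: extrapolation to $t=0$.}
Up to sign, $\sum_lc_l\Gamma(u;l\tau)-\Gamma(u;0)$ is a $K$th difference with step $\tau$. It thus equals $\pm\tau^K\partial_t^K\Gamma(u;t')$ for some $0\le t'\le K\tau\le M^{-1/2}/2$. By Cauchy's estimate and (\ref{Gam}), its modulus is at most
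$$
C\|F\|_2(\tau\sqrt M)^Ke^{-sg_0}\le C\|F\|_2\,m^{-\gamma-1}e^{-sg_0}.
$$
Define $\Lambda(v)=\int_0^S\Gamma((vg_k-sg_0)/M;0)\,ds$. Integrating the errors of Steps 2 and 3 over $s$, and using $g_0\ge c$, we obtain
$$
\Big|\E\cT_k(F)-\sum_rd_r\Lambda(r/L)\Big|\le C\|F\|_2\,S(\delta+m^{-\gamma-1})\le C\|F\|_2\,m^{-\gamma}.
$$

\smallskip\noindent{\it Step 4: the derivative in $v$.}
The sum $\sum_rd_r\Lambda(r/L)$ is the derivative at $0$ of the polynomial that interpolates $\Lambda$ at the points $r/L$, $|r|\le L$. By (\ref{Gam}), $|\Lambda(v)|\le C\|F\|_2$ for complex $|v|\le4$. The interpolation remainder and Cauchy's estimate on discs of radius $3$ give
$$
\Big|\sum_rd_r\Lambda(r/L)-\Lambda'(0)\Big|\le\sup_{[-1,1]}\frac{|\Lambda^{(2L+1)}|}{(2L+1)!}\le C\|F\|_2\,9^{-L}\le C\|F\|_2\,m^{-\gamma}.
$$
Finally, the integral defining $\Lambda'(0)$ can be evaluated exactly:
$$
\Lambda'(0)=\frac{g_k}M\int_0^S\partial_u\Gamma(-sg_0/M;0)\,ds=\frac{g_k}{g_0}\big\{\Gamma(0;0)-\Gamma(-Sg_0/M;0)\big\}.
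$$
Here $\Gamma(0;0)=\E F$, while $|\Gamma(-Sg_0/M;0)|\le C\|F\|_2e^{-cS}\le C\|F\|_2m^{-\gamma}$. This proves the bias bound.

\smallskip\noindent{\it Step 5: the variance.}
Put $F_0=F-\E F$, so that $Z_F=W\,\E F+Z_{F_0}$. By Step 2, $\sum_b\E U_b\le C-sg_0$. Independence and $|U_b|\le\tau\le1/2$ give
$$
{\rm Var}(W)\le(\E W)^2\{(1+4\tau^2)^M-1\}\le CM\tau^2e^{-2sg_0}.
$$
By Jensen's inequality, and the calculation of Step 1 with the weight $W^2$,
$$
\E Z_{F_0}^2\le\E[W^2\,\E^*F_0(Y^*)^2]=\E\Big[F_0^2\prod_bV_b\Big],
$$
where $V_b=(1-t)(1+U_b)+(1+\rho_b)\,\E[(1+U_b)(t+U_b)]$. The $V_b$ are independent, with $\E V_b=\E(1+U_b)^2$ and $\sd(V_b)\le C\tau$. Hence $\E V_b^2\le\exp(4\E U_b+C\tau^2)$, and $\|\prod_bV_b\|_2\le Ce^{-2sg_0}$. The Cauchy--Schwarz inequality now gives $\|Z_{F_0}\|_2\le C\|F_0\|_4e^{-sg_0}$. Applying Minkowski's inequality to the integral and the sums in $\cT_k(F)$ completes the proof. \qed

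\vspace{0.4cm}\noindent{\bf A3. Proofs of Theorems \ref{thm:any} and \ref{thm:each}.}\ \
By (\ref{master}), it suffices to construct the blocks and to bound $\tau\sqrt M=(S+1)H/\sqrt M$.

\smallskip\noindent{\it Theorem \ref{thm:any}.}
Take $\gamma'=\gamma+1$, $h=m^{-\ep/(q+1)}$ and $a=\ep/3$. A grid of side $h$ divides $\cX\times[\underline n,\overline n]$ into at most $Cm^\ep$ cells. Associate with area $j$ the nonzero vector in $\mathbb R^N$ formed by the monomials in $x_j$ of degree at most $D$.

Among the vectors of one cell, choose a basis of their span with the largest absolute determinant, computed in that span. By Cramer's rule, every vector of the cell is a combination of this basis with coefficients in $[-1,1]$. (This is a barycentric spanner; see Awerbuch and Kleinberg, 2008.) Call the chosen areas the first layer, remove them, and repeat until the cell is empty.

Let $M_i$ be the number of layers of its cell removed before the layer of area $i$. Each of these layers satisfies (\ref{block}) for area $i$, so we have $M=M_i$ disjoint blocks. A layer has at most $N$ members, which proves the counting bound. Within a cell, $\la(n_i,n_j)\le h/\underline n$, so (\ref{X}) gives $H\le(\log m)^C$. Hence $\tau\sqrt{M_i}\le(\log m)^CM_i^{-1/2}$, which is at most $m^{-a}$ when $M_i\ge m^\ep$. \qed

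\smallskip\noindent{\it Theorem \ref{thm:each}.}
Take $\gamma'=\gamma+\ep/2$, $a=\ep/3$ and $h=m^{-\alpha}$, where $0<\alpha<a_0$ and $q\alpha\le\ep/2$. If $q=0$, use each other area with $n_j\ge n_*$ as a block, with weight one.

If $q\ge1$, fix $N$ interior points of $\cX$ at which interpolation by polynomials of degree at most $D$ is uniquely solvable. By continuity, there are disjoint balls in $\cX$ around these points, of a common radius $\rho_0\le1$, with the following property. For any choice of one point from each ball, interpolation remains uniquely solvable, and the Lagrange polynomials are bounded by $C$ on $\cX$.

The map $x\mapsto x_i+h(x-x_i)$ sends $\cX$ into itself, fixes $x_i$ and preserves polynomial degree. By Assumption \ref{as2}, the image of each ball contains at least $M=\lfloor c_1m(\rho_0h)^q\rfloor$ other areas with $n_j\ge n_*$. Form $M$ disjoint sets, each having one such area from every image ball. As weights, use the values at $x_i$ of the Lagrange polynomials of the preimages. Then (\ref{block}) holds.

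In both cases $M\ge cm^{1-\ep/2}$. Since $\la\le1/2$, we have $\la\gamma'\le\la\gamma+\ep/4$. Therefore $\tau\sqrt M\le(\log m)^Cm^{\la\gamma-1/2+\ep/2}\le m^{-a}$, and (\ref{master}) gives the theorem. \qed

\vspace{0.4cm}\noindent{\bf A4. Proof of Theorem \ref{thm:eub}.}\ \
By (\ref{master}), it is enough to show that $\sigma_i\le C\tau\sqrt M$. We first bound the Hellinger error of the ML estimator by a standard bracketing argument.

Let $f_j(\cdot;\phi)$ be the marginal density of $y_j$ with respect to Lebesgue or counting measure. The function $e_j=\sup_\Phi\|\nabla_\phi f_j(\cdot;\phi)\|$ satisfies $\int e_j\le C$. For normal data, this is because the means are bounded and the variances lie in a compact subset of $(0,\infty)$. For binomial data it follows from (\ref{mom}). For Poisson data, (\ref{mom}) shows that the logarithm of each mixture component has gradient $O(1+z_j^2)$. Each component is also at most $Ce^{-cz_j}$, because its generating function $\{1-n_jA(w-1)\}^{-m_j/A}$, extended by continuity to $A=0$, is uniformly bounded at some $w>1$.

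Let $\phi$ be the true value, and put
$$
\Delta(\phi')=\sum_{j\ne i}\int\big\{f_j(\cdot;\phi')^{1/2}-f_j(\cdot;\phi)^{1/2}\big\}^2 .
$$
Take an $m^{-2}$-net of $\Phi$ with at most $m^C$ points, and let $\check\phi$ be a net point nearest to $\phih$. For a net point $\phi'$, put $\bar f_j=f_j(\cdot;\phi')+m^{-2}e_j$. Since $\int\{\bar f_jf_j(\cdot;\phi)\}^{1/2}\le\int\{f_j(\cdot;\phi')f_j(\cdot;\phi)\}^{1/2}+C/m$, we have
$$
\E\prod_{j\ne i}\{\bar f_j(y_j)/f_j(y_j;\phi)\}^{1/2}\le Ce^{-\Delta(\phi')/2}.
$$
If $\check\phi=\phi'$, then $\bar f_j\ge f_j(\cdot;\phih)$. By the definition of $\phih$ and (\ref{basic}), the product is then at least $\{f_i(y;\phi)/f_i(y;\phih)\}^{1/2}\ge c$. Markov's inequality gives $P(\check\phi=\phi')\le Ce^{-\Delta(\phi')/2}$. Moreover $\Delta(\phih)\le2\Delta(\check\phi)+C/m$. A union bound thus gives $P(\Delta(\phih)>C\log m)\le m^{-2}$.

Write $g_k[\phi']$ for the value of $g_k$ under $\phi'\in\Phi$. Apply (\ref{X}) under both $\phi$ and $\phi'$, and average over the blocks. By the Cauchy--Schwarz inequality,
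$$
|g_k[\phi']-g_k[\phi]|\le2\delta+\frac HM\sum_b\sum_{j\in\cB_b}\int|f_j(\cdot;\phi')-f_j(\cdot;\phi)|\le2\delta+2H\sqrt{N\Delta(\phi')/M}.
$$
This inequality is deterministic, so we may put $\phi'=\phih$. Using (\ref{basic}), we conclude that
$$
\sigma_i\le2\big\|\muh_i-g_1[\phi]/g_0[\phi]\big\|_4\le C\big\{\delta+H\sqrt{(\log m)/M}+m^{-1/2}\big\}\le C\tau\sqrt M,
$$
as required. \qed

\vspace{0.4cm}\noindent{\bf A5. Proof of Theorem \ref{thm:low}.}\ \
We use a two-point argument of the type in Brown and Low (1996). For a large number $B$, to be chosen later, define a law $\pi_0$ and a function $\zeta$ as follows.
\begin{itemize}
\item Normal data: $\pi_0=N(0,B)$ and $\zeta(\mu)=\cos(\omega\mu+\alpha)$, with $\omega^2=2n_iB$ and a phase $\alpha$ chosen below.
\item Poisson data: $\pi_0$ is exponential with mean $B$, and $\zeta(\mu)=J(\omega\mu)$, with $\omega=n_iB$.
\end{itemize}
In both cases $|\zeta|\le1$, and $\bar\zeta=\int\zeta\,d\pi_0$ satisfies $|\bar\zeta|\le e^{-n_iB^2}$. Put $d\pi_1=\{1+(\zeta-\bar\zeta)/2\}d\pi_0$ and $G^{(l)}=(\delta_{m_0}+\pi_l)/2\in\cG_0$ for $l=0,1$. Write $\E_l$ and $\CM_i^{(l)}$ for the corresponding expectation and CMSE. Below, $\sd$ and $\sigma_i$ are computed under $G^{(0)}$.

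\smallskip\noindent{\it The two data distributions are close.}
Let $j\ne i$. Under the prior $\pi_0$, the posterior of $\mu_j$ is normal with variance $1/(n_*+1/B)$, or ${\rm Ga}(z_j+1,n_*+1/B)$. By the normal characteristic function or by (\ref{Lag}), the modulus of the posterior mean of $\zeta(\mu_j)$ is at most
$$
\exp\Big\{-\frac{\omega^2}{2(n_*+1/B)}\Big\}\qquad\text{or}\qquad\exp\Big\{-\frac{\omega}{2(n_*+1/B)}\Big\},
$$
respectively. Both are at most $Ce^{-(1+\la)B}$. So the likelihood ratio of $y_j$ under the two priors differs from $1$ by at most $Ce^{-(1+\la)B}$ everywhere.

Put $\chi=\sqrt m\,e^{-(1+\la)B}$. If $\chi\le1$, the joint likelihood ratio has variance at most $(1+C\chi^2/m)^m-1\le C\chi^2$ under $G^{(0)}$. Hence every statistic $F$ satisfies
\begin{equation}\label{two}
|\E_1F-\E_0F|\le C\chi\,\sd(F).
\end{equation}

\smallskip\noindent{\it The two values of the CMSE are separated.}
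Let $b=\E_0\muh_i$, and write
$$
\CM_i=\E(\muh_i-b)^2-2\E(\muh_i-b)\,\E(\mu_i-b)+\E(\mu_i-b)^2 .
$$
By (\ref{two}), (\ref{basic}) and (iv), the first two terms change by at most $C\chi\sigma_i$ between the two priors. Put $Q(\mu)=(\mu-b)^2-\E_0(\mu_i-b)^2$. This is a monic quadratic with bounded coefficients, and it does not depend on $\alpha$. Since $\int Q\varphi_0\,dG^{(0)}=0$, the third term changes by
$$
\frac{\int Q\varphi_0\,(\zeta-\bar\zeta)\,d\pi_0}{4\int\varphi_0\,dG^{(1)}}.
$$
The denominator is at most $C$, and $\bar\zeta$ contributes $O(e^{-n_iB^2})$ to the numerator.

For normal data, $\int\varphi_0\,d\pi_0\ge cB^{-1/2}$. The posterior of $\mu_i$ under $\pi_0$ is $N(\eta,V)$, with $\eta$ bounded and $V=1/(n_i+1/B)$. The posterior mean of $Q(\mu_i)e^{\im\omega\mu_i}$ is
$$
e^{\im\omega\eta-\omega^2V/2}\{Q(\eta+\im\omega V)+V\},
$$
whose modulus is at least $cBe^{-B}$. A suitable $\alpha$ therefore gives $\int Q\varphi_0\zeta\,d\pi_0\ge cB^{1/2}e^{-B}$.

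For Poisson data, apply (\ref{Lag}) with $s=n_i+1/B$ and $d=z,z+1,z+2$. This gives
$$
\int Q\varphi_0\zeta\,d\pi_0=\frac{n_i^z}{z!\,B}\,e^{-\omega/s}\big\{(-1)^z\omega^{z+2}s^{-2z-5}+O(B^{z+1})\big\},
$$
whose modulus is at least $cBe^{-B}$. In both models there is thus a constant $c_2>0$ such that
$$
|\CM_i^{(1)}-\CM_i^{(0)}|\ge c_2B^{1/2}e^{-B}-C\chi\sigma_i .
$$

\smallskip\noindent{\it Choice of $B$.}
Suppose that the bias of $T$ is at most $C_0m^{-\gamma}$. Choose $B\sim\gamma\log m$ so that $c_2B^{1/2}e^{-B}=3C_0m^{-\gamma}$. Then
$$
\chi\le Cm^{1/2-(1+\la)\gamma}(\log m)^{-1/2}\to0 .
$$
Applying (\ref{two}) to $T$, we get $3C_0m^{-\gamma}\le2C_0m^{-\gamma}+C\chi\{\sd(T)+\sigma_i\}$, and the theorem follows. \qed

\vspace{0.4cm}\noindent{\bf A6. Proof of Theorem \ref{thm:bin}.}\ \
The $d$th moment of $\pi_{\nu,m_0}$ is the rational function $\prod_{l=0}^{d-1}(\nu m_0+l)/(\nu+l)$ of $\nu$. For $d=n_i+2$ it has a pole at $\nu=-(n_i+1)$, because $(n_i+1)m_0$ is not an integer. For $0\le d\le n_i+1$ it has no pole there. Hence the moment of order $n_i+2$ is not a linear combination of the lower ones on $[\nu',\nu'']$. By linear duality, there are finitely many $\nu_l\in[\nu',\nu'']$ and real numbers $b_l$, independent of $m$, such that the signed measure $\Pi=\sum_lb_l\pi_{\nu_l,m_0}$ satisfies
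\begin{equation}\label{ann}
\int\mu^d\,d\Pi=0\quad(0\le d\le n_i+1),\qquad \int\mu^{n_i+2}\,d\Pi=1 .
\end{equation}

Let $1+\rho_{jl}$ be the likelihood ratio of $y_j$ under $\pi_{\nu_l,m_0}$ against $\delta_{m_0}$. Under $\delta_{m_0}$, with expectation $\E_0$, the $\rho_{jl}$ are bounded and centered. For a statistic $F$,
$$
\E_{p,\nu_l}F=\E_0\Big[F\prod_{j\ne i}(1+p\rho_{jl})\Big].
$$
This is a polynomial in $p$. By the Cauchy--Schwarz inequality it is bounded by $C(\E_0F^2)^{1/2}$ on the complex disc $|p|\le m^{-1/2}$. The $g_k$ are affine in $p$, and $|g_0|\ge c$ on this disc. By (\ref{CM}), the function
$$
\Psi(p)=\sum_lb_l\{\E_{p,\nu_l}T-\CM_i(p,\nu_l)\}
$$
is therefore analytic on the disc and bounded by $Cm^\kappa$.

We next compute $\Psi'(0)$. Since $n_*\le n_i+1$, (\ref{ann}) gives $\sum_lb_l\rho_{jl}=0$. Thus the operation $\sum_lb_l\,\partial_p|_{p=0}$ annihilates the expectation of every statistic. By (\ref{ann}) it also annihilates $g_0$ and $g_1$, and it sends $g_2$ to $\pm\binom{n_i}z$. At $p=0$ none of these quantities depends on $l$. The chain rule and (\ref{CM}) therefore give
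$$
|\Psi'(0)|=\binom{n_i}z\Big/f(y|m_0;n_i)\ge1 .
$$

Fix an integer $K$ with $K\ep>\kappa+1/2+\ep$, and put $p_r=rm^{-1/2-\ep}$ for $r=1,\ldots,K$. By Cauchy's estimate, $\Psi$ differs at these points from its Taylor polynomial of degree $K-1$ by at most $Cm^{\kappa-K\ep}$. Lagrange's formula for that polynomial yields
$$
1\le|\Psi'(0)|\le Cm^{1/2+\ep}\Big\{\max_r|\Psi(p_r)|+m^{\kappa-K\ep}\Big\}.
$$
Hence $\max_r|\Psi(p_r)|\ge cm^{-1/2-\ep}$. The absolute bias of $T$ is then at least $cm^{-1/2-\ep}$ at one of the points $(p_r,\nu_l)$. \qed

\end{document}
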